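\documentclass[letterpaper,10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathcal A}

\title{\LARGE\bf Fixed Tolls That Stay Optimal as Violation Grows:\\ Toll Ladders for a Two-Lane Freeway with Convex Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the toll lane model of Li, Brown and Horowitz, honest vehicles leave the toll lane as violators enter it, so that lane delays can stay constant. We ask whether this buffer can be designed to keep the total commuter delay optimal when the amount of violation is unknown. We consider their two-lane segment with convex, continuously differentiable delays, and compare fixed tolls with the best nonnegative tolls chosen after the violation is observed. A \emph{toll ladder} assigns different fixed prices to vehicles of the same class, independently of whether they violate. For any nested family of violation profiles, we construct one ladder under which every equilibrium at every profile is optimal. Among families in which no class violates entirely, only nested families allow this on every segment. When only the least mobile class violates, the ladder is explicit. We also determine the cost of dropping either ingredient. With one price per class, or with unrestricted violation profiles, the best worst-case ratio is exactly $(1+\sqrt\kappa)/2$, where $\kappa$ is the ratio of the largest to the smallest mobility degree among the tolled classes. In comparison, class tolls optimized for full compliance can lose a factor arbitrarily close to $\kappa$.
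\end{abstract}

\section{Introduction}

A toll lane saves commuter time by giving the faster part of a freeway to the vehicles that move the most people per unit of road space. Both high occupancy and the short headways of autonomous vehicles raise this quantity. Li, Brown and Horowitz~\cite{LBH}, extending~\cite{LBH0}, call it the \emph{mobility degree} and use it to assign a toll to each vehicle class. They then allow some vehicles to use the toll lane without paying. If a class is split between the lanes, its honest members make room for the violators, and lane delays do not change over a range of violation rates~\cite[Theorem~3]{LBH}. The total commuter delay can still rise~\cite[Theorem~4]{LBH}.

Constant lane delays are not necessarily what an operator should want. When solo drivers push carpools into the regular lane, that lane carries more people, and it becomes worthwhile to relieve it. An informed operator would change the tolls, but violation is difficult to observe. This leads to our question: \emph{can tolls be fixed in advance so that honest vehicles make the optimal adjustment themselves, whatever the level of violation?}

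Earlier work on tolling addresses other difficulties. Differentiated tolls achieve optimal routing in several mixed autonomy models with known demand and full compliance~\cite{MH,LP}. Robustness has been studied for unknown toll sensitivity~\cite{BM} and for variable demand on high-occupancy toll lanes~\cite{GBBT}. Recent work compares uniform with link-specific priority prices~\cite{LSU}, and static with dynamic tolls~\cite{JDE}. Closest in aim is~\cite{CKS}, which asks for fixed tolls that are optimal for every demand of a single compliant class, and finds that they exist in general only for delays of BPR type. To our knowledge, none of these results gives an efficiency guarantee against unknown violation.

In this study, we let vehicles of one class face different fixed prices. The idea that a range of prices can replace a state-dependent price is known in economics. It underlies the license schemes of Roberts and Spence~\cite{RS}, the supply functions of Klemperer and Meyer~\cite{KM}, and Dana's analysis of yield management~\cite{Dana}. Daganzo~\cite{Dag} proposed tolling only part of the drivers on a given day, for distributional reasons. We determine when such dispersion succeeds against toll violation and how much it is worth. For the two-lane model with convex, continuously differentiable delays, our contributions are as follows.
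\begin{itemize}
\item If the possible violation profiles are nested, and violation is independent of the price assigned within a class, one fixed ladder is optimal at all of them. If they are not nested and no class violates entirely, this fails on some segment with affine delays (Theorem~\ref{thm:chain}).
\item If only the least mobile of the $n$ tolled classes violates, the ladder is explicit and charges that class a single price (Proposition~\ref{prop:explicit}). In this case $n+k-1$ prices suffice for the ratio $(1+\kappa^{1/(2k)})/2$, where $\kappa$ is the ratio of the extreme mobility degrees (Theorem~\ref{thm:upper}).
\item One price per class achieves the ratio $(1+\sqrt\kappa)/2$ against all violation profiles (Theorem~\ref{thm:upper}). In the worst case, class tolls cannot do better even against one violating class, and ladders cannot do better against all profiles. Class tolls optimized for full compliance, such as those of~\cite[Proposition~2]{LBH}, can lose almost $\kappa$ (Theorem~\ref{thm:lower}).
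\end{itemize}

Section~\ref{sec:model} states the model, and Section~\ref{sec:eq} describes its equilibria. Section~\ref{sec:ladder} constructs the optimal ladders. Section~\ref{sec:finite} treats finitely many prices, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:end} concludes.

\section{The Toll Ladder Model}\label{sec:model}

We use the segment of~\cite{LBH}, with any number of classes. Lane~1 is tolled and Lane~2 is free. Flows are measured in effective vehicles, that is, they are weighted by headway. There are $n\ge2$ decision-making classes. Class $p$ has effective demand $\delta_p\ge0$ and \textbf{mobility degree} $\nu_p$, its number of commuters per effective vehicle. We take
\[
0<\nu_1<\dots<\nu_n,\qquad \kappa:=\nu_n/\nu_1,\qquad \bar y:=\textstyle\sum_{p=1}^n\delta_p>0 .
\]
There may also be exempt vehicles, which always use Lane~1. Let $T\ge\bar y$ be the total effective demand and $W\ge\sum_p\nu_p\delta_p$ the total commuter demand, both including exempt vehicles.

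Throughout, the lane delays $D_1,D_2$ are \textbf{positive, strictly increasing, convex and continuously differentiable} functions of the effective flow. Convexity and differentiability are additions to the assumptions of~\cite{LBH}. They hold for BPR functions with exponent at least one.

We call the effective flow $y\in[0,\bar y]$ on Lane~2 the \textbf{load}. The time saved by using Lane~1 is the strictly increasing function
\[
\Delta(y):=D_2(y)-D_1(T-y).
\]
If Lane~2 carries $\sigma$ commuters, the total commuter delay $J$ equals
\begin{equation}\label{eq:F}
F_\sigma(y):=(W-\sigma)D_1(T-y)+\sigma D_2(y)=W D_1(T-y)+\sigma\Delta(y).
\end{equation}
For $\sigma\in[0,W]$, the function $F_\sigma$ is positive and convex. We write $F'_\sigma$ for its derivative with $\sigma$ held fixed. We assume $\Delta(\bar y)>0$, since otherwise tolls have no effect, and set
\[
y_0:=\min\{y\ge0:\Delta(y)\ge0\}.
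\]
Notice that $y_0=0$ or $\Delta(y_0)=0$.

A \textbf{violation profile} is a vector $\alpha\in[0,1]^n$. As in~\cite{LBH}, a proportion $\alpha_p$ of class $p$ uses Lane~1 regardless of cost. The honest demands are $h^\alpha_p:=(1-\alpha_p)\delta_p$, with total $H_\alpha$.

\begin{definition}[Toll ladder]
Each vehicle of class $p$ holds a \emph{ticket} $u$, uniformly distributed on $[p-1,p)$ and independent of whether the vehicle violates. For such $u$ we write $\nu(u):=\nu_p$ and $\delta(u):=\delta_p$. A \emph{ladder} is a measurable function $\tau:[0,n)\to[0,\infty)$, where $\tau(u)$ is the toll for ticket $u$ in units of time. It is \emph{ranked} if it is nonincreasing. It is a \emph{class toll} if it is constant on each class.
\end{definition}

A ticket could be a number attached to a transponder. A ranked ladder never charges a vehicle more than it charges a vehicle of smaller mobility degree.

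\begin{definition}[Lane choice equilibrium]
An assignment of the honest vehicles to the lanes, with load $y$, is an \emph{equilibrium} if, up to a null set, those with $\tau(u)>\Delta(y)$ use Lane~2 and those with $\tau(u)<\Delta(y)$ use Lane~1.
\end{definition}

\begin{definition}[Informed optimum and ratio]
Let $J^*(\alpha)$ be the least total commuter delay at profile $\alpha$, over all ladders and all their equilibria. An equilibrium attaining it is \emph{optimal}. For $\A\subseteq[0,1]^n$, let $R(\tau,\A)$ be the supremum of $J/J^*(\alpha)$ over all $\alpha\in\A$ and all equilibria of $\tau$ at $\alpha$.
\end{definition}

The benchmark operator thus knows $\alpha$ and selects the best equilibrium, but cannot remove violators or subsidize Lane~1. Our designer knows only the segment and $\A$, and is judged by the worst equilibrium.

We call $\A$ \textbf{nested} if any two of its profiles are comparable coordinatewise. Examples are a common unknown violation rate for all classes, and rates that are given increasing functions of one unknown parameter, such as the laxity of enforcement. Another is the scenario of~\cite[Example~5]{LBH}, in which only the least mobile class violates:
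\[
\A_1:=\{(\alpha_1,0,\dots,0):0\le\alpha_1\le1\}.
\]

\section{Equilibrium Properties}\label{sec:eq}

In this section, we reduce the informed operator's problem to a convex problem in the load. The \textbf{sorted assignment} with load $y$ fills Lane~2 with the honest vehicles holding the lowest tickets.

\begin{lemma}[Existence and uniqueness of the load]\label{lem:eq}
For every ladder and profile, an equilibrium exists, and all equilibria have the same load $y\ge\min\{y_0,H_\alpha\}$. Two equilibria differ only by an exchange of equal effective flows of vehicles with $\tau(u)=\Delta(y)$. If $y=y_0$, all equilibria have the same $J$. If the ladder is ranked, the sorted assignment with load $y$ is an equilibrium.
\end{lemma}

\begin{proof}
Let $N_>(y)$ and $N_\ge(y)$ be the honest flows with $\tau>\Delta(y)$ and $\tau\ge\Delta(y)$. The equilibrium loads are the solutions of $N_>(y)\le y\le N_\ge(y)$. The function $N_\ge$ is nonincreasing and left-continuous, with right limit $N_>$. Hence the largest $y\in[0,H_\alpha]$ with $y\le N_\ge(y)$ is a solution. Two solutions $y<y'$ would give $y'\le N_\ge(y')\le N_>(y)\le y$. If $y<y_0$, then $\Delta(y)<0$ and so $y=H_\alpha$. If $y=y_0$, the term $\sigma\Delta(y)$ in~\eqref{eq:F} vanishes. The remaining claims follow from the definition of equilibrium.
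\end{proof}

Call $\alpha$ \textbf{active} if $H_\alpha>y_0$. At any other profile all honest vehicles use Lane~2, and every ladder is optimal. We may therefore ignore inactive profiles when proving upper bounds.

Let $L_\alpha(y)$ be the number of commuters on Lane~2 in the sorted assignment. It is the least such number among all assignments with load $y$. The function $L_\alpha$ is convex and piecewise linear, with slopes among the $\nu_p$. Put $J_\alpha(y):=F_{L_\alpha(y)}(y)$.

\begin{lemma}[The informed optimum]\label{lem:opt}
Let $\alpha$ be active and $y,z\in[y_0,H_\alpha]$. If $L=L_\alpha(y)$ and $\nu$ is a one-sided slope of $L_\alpha$ at $y$, then
\begin{equation}\label{eq:minor}
J_\alpha(z)\ge F_L(z)+\nu\Delta(y)(z-y).
\end{equation}
Moreover, $J_\alpha$ is strictly convex on $[y_0,H_\alpha]$, and its minimizer $y_\alpha$ on this interval satisfies $J^*(\alpha)=J_\alpha(y_\alpha)$.
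\end{lemma}

\begin{proof}
Since $L_\alpha(z)\ge L+\nu(z-y)$ and $\Delta(z)\ge0$, we have $J_\alpha(z)\ge F_L(z)+\nu\Delta(z)(z-y)$. Also $(\Delta(z)-\Delta(y))(z-y)>0$ for $z\ne y$. This proves~\eqref{eq:minor}, with strict inequality for $z\neq y$. The right side is convex in $z$ and equals $J_\alpha(y)$ at $z=y$. Thus $J_\alpha$ has a strictly supporting line at each interior point, and is strictly convex.

Any equilibrium has load $y\in[y_0,H_\alpha]$, and its total delay is at least $J_\alpha(y)$ by~\eqref{eq:F}. The uniform toll $\Delta(y_\alpha)$ makes the sorted assignment with load $y_\alpha$ an equilibrium.
\end{proof}

Write $\theta_\alpha:=\Delta(y_\alpha)$, and let $Y_\alpha(u)$ be the honest flow with tickets below $u$. We say that $u$ \textbf{belongs on Lane~1} at $\alpha$ if $Y_\alpha(u)>y_\alpha$, and \textbf{belongs on Lane~2} if $Y_\alpha(u)<y_\alpha$. The remaining tickets carry no honest flow.

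The one-sided derivatives of $J_\alpha$ at $y_\alpha$ are $F'_L(y_\alpha)+\nu^\pm\theta_\alpha$, where $L=L_\alpha(y_\alpha)$ and $\nu^\pm$ are the one-sided slopes of $L_\alpha$. A ticket belonging on Lane~1 has $\nu(u)\ge\nu^+$, and one belonging on Lane~2 has $\nu(u)\le\nu^-$. Optimality therefore gives
\begin{align}
F'_L(y_\alpha)+\nu(u)\theta_\alpha&\ge0 &&\text{if $u$ belongs on Lane 1},\label{eq:foc1}\\
F'_L(y_\alpha)+\nu(u)\theta_\alpha&\le0 &&\text{if $u$ belongs on Lane 2 and $y_\alpha>y_0$}.\label{eq:foc2}
\end{align}

\section{Toll Dispersion for Optimality at Every Violation Level}\label{sec:ladder}

\subsection{Designing the ladder for nested profiles}

A vehicle with a fixed toll that accepts one time saving also accepts any larger saving. A ladder can succeed only if the informed operator's choices obey the same rule. The case $u=v$ of the next lemma shows that they do for comparable profiles. The case $u<v$ will exclude harmful ties between classes.

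\begin{lemma}[Consistency of informed choices]\label{lem:cons}
There is a function $\omega$, depending only on the segment, with $\omega(0)=\lim_{s\downarrow0}\omega(s)=0$ and the following property. Let $\alpha,\beta$ be comparable active profiles with $\theta_\beta>0$. Suppose that $u\le v$, that $u$ belongs on Lane~1 at $\alpha$, and that $v$ belongs on Lane~2 at $\beta$. Then
\[
\nu(v)\theta_\beta-\nu(u)\theta_\alpha\le\omega\big((y_\alpha-y_\beta)_+\big).
\]
\end{lemma}

\begin{proof}
Put $L=L_\alpha(y_\alpha)$, $K=L_\beta(y_\beta)$ and $s=(y_\alpha-y_\beta)_+$. We first show that
\begin{equation}\label{eq:KL}
K\ge L-\nu_n s.
\end{equation}
If $\beta\ge\alpha$, every class has at most as many honest vehicles at $\beta$ as at $\alpha$. Hence $K\ge L_\alpha(y_\beta)\ge L-\nu_ns$. If $\beta\le\alpha$, the honest vehicles with tickets below $v$ at $\beta$ carry at least as many commuters as those with tickets below $u$ at $\alpha$. Hence
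\[
K\ge L_\beta(Y_\beta(v))\ge L_\alpha(Y_\alpha(u))\ge L .
\]
This proves~\eqref{eq:KL}.

Since $y_\beta>0$ and $\theta_\beta>0$, we have $y_\beta>y_0$. Applying~\eqref{eq:foc1} at $\alpha$ and~\eqref{eq:foc2} at $\beta$ gives
\[
\nu(v)\theta_\beta-\nu(u)\theta_\alpha\le F'_L(y_\alpha)-F'_K(y_\beta)
=\big[F'_L(y_\alpha)-F'_L(y_\beta)\big]+(L-K)\Delta'(y_\beta).
\]
By convexity, the bracket is nonpositive when $s=0$. We may therefore take
\[
\omega(s):=\max_{\sigma\in[0,W],\ |y-z|\le s}|F'_\sigma(y)-F'_\sigma(z)|+\nu_ns\max_y\Delta'(y),
\]
with $y,z\in[0,\bar y]$. It tends to zero by uniform continuity.
\end{proof}

\begin{theorem}[\textbf{Simultaneously optimal tolls}]\label{thm:chain}
Fix the mobility degrees and a nonempty family $\A\subseteq[0,1]^n$.
\begin{description}
\item[a)] If $\A$ is nested, then every segment has a ranked ladder $\tau$ with $R(\tau,\A)=1$.
\item[b)] If $\A\subseteq[0,1)^n$ is not nested, then on some segment with affine delays no ladder has an optimal equilibrium at every profile of $\A$.
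\end{description}
\end{theorem}

\begin{proof}
\textbf{a)} Discard the inactive profiles, and define
\begin{align*}
\underline\tau(u)&:=\sup\{\theta_\beta:\beta\in\A,\ u\text{ belongs on Lane 2 at }\beta\},\\
\overline\tau(u)&:=\inf\{\theta_\alpha:\alpha\in\A,\ u\text{ belongs on Lane 1 at }\alpha\},
\end{align*}
with $\sup\emptyset:=0$ and $\inf\emptyset:=\Delta(\bar y)+1$. Both functions are nonnegative and nonincreasing. If $\underline\tau(u)>\overline\tau(u)$, some profiles in these two sets have $\theta_\beta>\theta_\alpha$, and hence $y_\beta>y_\alpha$. This contradicts Lemma~\ref{lem:cons} with $v=u$. Thus $\underline\tau\le\overline\tau$. We use the ranked ladder
\[
\tau:=\tfrac12(\underline\tau+\overline\tau).
\]

Fix $\alpha\in\A$ and let $\theta=\theta_\alpha$. A ticket belonging on Lane~2 has $\tau\ge\underline\tau\ge\theta$. A ticket belonging on Lane~1 has $\tau\le\overline\tau\le\theta$. So the optimal sorted assignment is an equilibrium.

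It remains to show that every other equilibrium has the same total delay. By Lemma~\ref{lem:eq}, it arises by exchanging tickets $u$ that belong on Lane~2 with tickets $v$ that belong on Lane~1, where $\tau(u)=\tau(v)=\theta$. If $\theta=0$, this does not change $J$.

Suppose $\theta>0$ and take any such $u<v$. Since $\theta\le\underline\tau(u)\le\overline\tau(u)$ and the two envelopes average to $\theta$, we have $\overline\tau(u)=\theta$. Likewise $\underline\tau(v)=\theta$. Neither value comes from an empty set, because $0<\theta\le\Delta(\bar y)$. Hence there are $\alpha^j,\beta^j\in\A$ such that $u$ belongs on Lane~1 at $\alpha^j$, $v$ belongs on Lane~2 at $\beta^j$, and $\theta_{\alpha^j},\theta_{\beta^j}\to\theta$. Both sequences of optimal loads converge to $y_\alpha$. Lemma~\ref{lem:cons} gives $(\nu(v)-\nu(u))\theta\le0$ in the limit. All exchanged vehicles therefore belong to one class, and $J$ is unchanged.

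\textbf{b)} Choose two incomparable profiles. Name them so that $\alpha_p>\beta_p$ and $\alpha_q<\beta_q$ for some $p<q$. Set $\delta_p=\varepsilon$, $\delta_q=1$, and all other demands to zero. With $c:=1-\beta_q\in(0,1)$, let
\[
D_1(\phi)=1+c\phi,\qquad D_2(y)=1+cT+(1-c)y,
\]
so that $\Delta(y)=y$. For $\gamma\in\{\alpha,\beta\}$ and $h_p^\gamma<y<H_\gamma$, we have $L_\gamma(y)=\nu_qy-(\nu_q-\nu_p)h_p^\gamma$. The corresponding stationary point of $J_\gamma$ is
\[
\frac{cW+(\nu_q-\nu_p)h^\gamma_p}{2\nu_q},
\]
which tends to $c/2$ as $\varepsilon\to0$. Since $H_\gamma\ge c$, it lies in $(h_p^\gamma,H_\gamma)$ for small $\varepsilon$, and so equals $y_\gamma$. In particular, $y_\alpha<y_\beta$.

As $\Delta(y_\gamma)>0$, an optimal equilibrium puts all honest vehicles of class $p$ on Lane~2. The proportion of honest class $q$ vehicles on Lane~2 thus tends to $1/2$ at $\beta$, and to $c/(2(1-\alpha_q))<1/2$ at $\alpha$. However, a ticket using Lane~2 at $\beta$ has $\tau\ge\Delta(y_\beta)>\Delta(y_\alpha)$, so it also uses Lane~2 at $\alpha$. This is a contradiction for small $\varepsilon$.
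\end{proof}

\subsection{Designing the ladder when the least mobile class violates}

For $\A_1$, each price can be found from one scalar equation. Define
\[
M(u):=\int_0^u(\nu(v)-\nu_1)\,\delta(v)\,dv,\qquad 0\le u\le n .
\]
This function vanishes on class~1, and $\nu_1\bar y+M(n)\le W$. For every $\alpha\in\A_1$,
\begin{equation}\label{eq:M}
L_\alpha(Y_\alpha(u))=\nu_1Y_\alpha(u)+M(u).
\end{equation}

\begin{proposition}[\textbf{Explicit ladder}]\label{prop:explicit}
The function
\[
g_u(y):=F'_{\nu_1y+M(u)}(y)+\nu(u)\Delta(y)
\]
is continuous and strictly increasing on $[y_0,\bar y]$. Let $\hat y(u)$ be its zero, with $\hat y(u):=y_0$ if $g_u>0$ throughout and $\hat y(u):=\bar y$ if $g_u<0$ throughout. Then $\tau(u):=\Delta(\hat y(u))$ is ranked, is constant on class~1, and satisfies $R(\tau,\A_1)=1$. If $D_1,D_2$ are affine with slopes $a_1,a_2$, then
\begin{equation}\label{eq:affine}
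\tau(u)=\frac{a_1W+\nu_1\Delta(0)-(a_1+a_2)M(u)}{\nu_1+\nu(u)},
\end{equation}
truncated to $[\Delta(y_0),\Delta(\bar y)]$.
\end{proposition}

\begin{proof}
For $\sigma\in[0,W]$, the derivative $F'_\sigma(y)$ is continuous and nondecreasing in both $\sigma$ and $y$. So $g_u(y)$ is strictly increasing in $y$, nondecreasing in $u$, and independent of $u$ on class~1. Hence $\tau$ is ranked and constant on class~1.

Let $\alpha\in\A_1$ be active. The function $L_\alpha(y)-\nu_1y$ is nondecreasing. If $u$ belongs on Lane~1, then~\eqref{eq:M} gives $L_\alpha(y_\alpha)\le\nu_1y_\alpha+M(u)$. By~\eqref{eq:foc1}, $g_u(y_\alpha)\ge0$, so $\hat y(u)\le y_\alpha$. If $u$ belongs on Lane~2, then either $y_\alpha=y_0$, or~\eqref{eq:M} and~\eqref{eq:foc2} give $g_u(y_\alpha)\le0$. In both cases $\hat y(u)\ge y_\alpha$. The optimal sorted assignment is therefore an equilibrium.

An exchange can affect $J$ only if $y_0<y_\alpha<\bar y$. In that case, indifferent tickets satisfy $g_u(y_\alpha)=0$. Since $\theta_\alpha>0$, they all lie in one class. Finally,~\eqref{eq:affine} follows by substituting $(a_1+a_2)y=\Delta(y)-\Delta(0)$ into $g_u(y)=0$.
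\end{proof}

\begin{remark}[Interpretation of Proposition~\ref{prop:explicit}]
Only compliant classes face dispersed prices, so the independence of tickets and violation is not needed here. The formula also shows how strong the buffer should be. Suppose the delays are affine, $y_\alpha>y_0$, and a class $p\ge2$ uses both lanes at the optimum. Differentiating $J'_\alpha(y_\alpha)=0$ gives $dy_\alpha/dh_1^\alpha=(\nu_p-\nu_1)/(2\nu_p)$. Each extra unit of violators should thus displace $(\nu_p+\nu_1)/(2\nu_p)<1$ units of class $p$ from Lane~1. In the resilient regions of~\cite{LBH}, it displaces a full unit.
\end{remark}

\begin{example}
Consider the segment of~\cite[Example~5]{LBH}. Its classes are human-driven low-occupancy, human-driven high-occupancy and autonomous low-occupancy vehicles, with $\nu=(1,2,10/3)$ and $\delta=(36,24,9)$. Further, $T=72$, $W=134$ and $D_i(\phi)=3+\phi/100$.

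By~\eqref{eq:affine}, class~1 pays $0.31$. The tolls of class~2 are uniform on $[0.14/3,\,0.62/3]$. One third of class~3 has tolls uniform on $[0,\,0.42/13]$, and the rest pay nothing. By comparison, the procedure of~\cite[Proposition~2]{LBH} charges $0.155$ to class~2, more to class~1 and less to class~3. The outcomes are as follows.
\begin{center}
\begin{tabular}{lcccc}
\toprule
&\multicolumn{2}{c}{$\alpha_1=0$}&\multicolumn{2}{c}{$\alpha_1=0.45$}\\
&load&$J$&load&$J$\\
\midrule
No toll&36&450.24&36&450.24\\
Class tolls of~\cite[Proposition~2]{LBH}&43.75&447.84&43.75&450.35\\
Ladder~\eqref{eq:affine}&43.75&447.84&39.70&449.69\\
\bottomrule
\end{tabular}
\end{center}
The differences are small because free-flow time dominates on this segment. Still, at $\alpha_1=0.45$ the class tolls preserve both lane delays exactly and do worse than no toll, while the ladder remains optimal.
\end{example}

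\section{Resilient Tolling with Finitely Many Prices}\label{sec:finite}

The ladders above may use a continuum of prices, and they require nested profiles. In this section, we bound the loss when these requirements are relaxed.

\begin{theorem}[\textbf{Guarantees with few prices}]\label{thm:upper}
On every segment, the following hold.
\begin{description}
\item[a)] Some ranked class toll satisfies $R(\tau,[0,1]^n)\le(1+\sqrt\kappa)/2$.
\item[b)] For each integer $k\ge1$, some ranked ladder with at most $n+k-1$ distinct prices, constant on class~1, satisfies $R(\tau,\A_1)\le(1+\kappa^{1/(2k)})/2$.
\end{description}
\end{theorem}

We prepare the proof with two lemmas. Fix $r>1$ and put $\rho:=(1+\sqrt r)/2$. For $y\in[y_0,\bar y]$, $\nu>0$ and $\sigma\in[0,W]$, call $(y,\nu,\sigma)$ \textbf{underloaded} if some $z\in[y,\bar y]$ satisfies
\begin{equation}\label{eq:under}
F_\sigma(y)\ge\rho\,\big[F_\sigma(z)+\nu\Delta(y)(z-y)\big].
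\end{equation}
Necessarily $z>y$. In words, the bound~\eqref{eq:minor} leaves room to gain a factor $\rho$ by moving vehicles of mobility degree $\nu$ to Lane~2. The first lemma shows that moving vehicles the other way then gains at most $\rho$, even if Lane~2 carries $r\sigma$ commuters.

\begin{lemma}[Underloaded triples]\label{lem:under}
Let $(y,\nu,\sigma)$ be underloaded.
\begin{description}
\item[a)] So is $(y',\nu',\sigma')$ whenever $y_0\le y'\le y$, $0<\nu'\le\nu$ and $0\le\sigma'\le\sigma$.
\item[b)] If $0\le L\le\min\{W,r\sigma\}$ and $x\in[y_0,y]$, then $F_L(y)\le\rho\,[F_L(x)+\nu\Delta(y)(x-y)]$.
\end{description}
\end{lemma}

\begin{proof}
Let $z$ satisfy~\eqref{eq:under}.

\textbf{a)} Lowering $\nu$ preserves~\eqref{eq:under}. So does lowering $\sigma$, since $\rho\Delta(z)\ge\Delta(y)$. Now put $F=F_{\sigma'}$ and $c=(z-y')/(z-y)\ge1$. Convexity gives $F(y')-F(z)\ge c\,(F(y)-F(z))$. As $F(z)>0$, it follows that
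\[
F(y')-\rho F(z)\ge c\,\big(F(y)-\rho F(z)\big)\ge\rho\nu'\Delta(y)(z-y')\ge\rho\nu'\Delta(y')(z-y').
\]

\textbf{b)} By a), we may assume $\sigma\le L\le r\sigma$. On $[y_0,\bar y]$, consider the convex functions
\[
P(w):=F_\sigma(w)+\nu\Delta(y)(w-y),\qquad Q(w):=F_L(w)+\nu\Delta(y)(w-y).
\]
By~\eqref{eq:F}, we have $P\le Q$ everywhere and $Q(z)\le rP(z)$. By~\eqref{eq:under}, $\rho P(z)\le P(y)$.

Suppose that $\rho Q(x)<Q(y)$. Then $x<y$, so $y=\lambda z+(1-\lambda)x$ for some $\lambda\in(0,1)$. Convexity of $P$ and of $Q$ yields
\[
\rho P(y)<\lambda P(y)+(1-\lambda)Q(y),\qquad
\rho Q(y)<\lambda rP(y)+(1-\lambda)Q(y).
\]
That is, $(\rho-\lambda)P(y)<(1-\lambda)Q(y)$ and $(\rho-1+\lambda)Q(y)<\lambda rP(y)$. All factors are positive, so multiplication gives $(\rho-\lambda)(\rho-1+\lambda)<r\lambda(1-\lambda)$. Hence
\[
\rho^2-\rho<(r-1)\lambda(1-\lambda)\le(r-1)/4 ,
\]
whereas $\rho^2-\rho=(r-1)/4$ by definition.
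\end{proof}

The constant $(1+\sqrt r)/2$ also appears in Magnanti and Stratila~\cite[Theorem~1]{MS}, as the error of approximating a concave function by tangents at points with ratio $r$. Their extremal problem is closely related to the last step above.

For $m\in[0,M(n)]$, let $t(\nu,m)$ be the largest $y$ for which $(y,\nu,\nu_1y+m)$ is underloaded, or $y_0$ if there is none. The maximum exists by compactness. By Lemma~\ref{lem:under}a), $t$ is nonincreasing in both arguments. Moreover,
\begin{equation}\label{eq:strict}
t(\nu,m)>y_0,\quad \nu'<\nu,\quad m'\le m\qquad\Longrightarrow\qquad t(\nu',m')>t(\nu,m).
\end{equation}
Indeed, $\Delta(y)>0$ at $y=t(\nu,m)$. Lowering $\nu$ thus makes~\eqref{eq:under} strict, and it then persists for slightly larger $y$.

Given a nondecreasing step function $m:[0,n)\to[0,M(n)]$, we use the ranked ladder
\begin{equation}\label{eq:tier}
\tau(u):=\Delta\big(t(\nu(u),m(u))\big).
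\end{equation}
A \textbf{tier} is a maximal interval of tickets on which $(\nu(u),m(u))$ is constant. We denote the values on a given tier by $\nu$, $m$ and $t=t(\nu,m)$.

\begin{lemma}[Sufficient conditions for the ratio $\rho$]\label{lem:verify}
Let $\alpha$ be active, let $y$ be the equilibrium load under~\eqref{eq:tier}, and let $L=L_\alpha(y)$. Suppose the sorted assignment with load $y$ satisfies both of the following conditions.
\begin{description}
\item[1)] If $y<H_\alpha$, the first tier with honest flow on Lane~1 has $\nu_1y+m\le L$.
\item[2)] If $y>y_0$, the last tier with honest flow on Lane~2 has $L\le r(\nu_1t+m)$.
\end{description}
Then every equilibrium has $J\le\rho J^*(\alpha)$.
\end{lemma}

\begin{proof}
If $y>y_0$, all indifferent vehicles lie in one class by~\eqref{eq:strict}. By Lemma~\ref{lem:eq}, every equilibrium therefore has $J=F_L(y)$, and the same holds if $y=y_0$. Put $z=y_\alpha$. There is nothing to prove if $z=y$.

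Suppose $z>y$, and take the tier in condition~1). It has $t\le y$, and its $\nu$ is the right slope of $L_\alpha$ at $y$. For $y<y'<z$, the triple $(y',\nu,\nu_1y'+m)$ is not underloaded. Letting $y'\downarrow y$, we obtain
\[
F_\sigma(y)\le\rho\,[F_\sigma(z)+\nu\Delta(y)(z-y)],\qquad \sigma:=\nu_1y+m .
\]
Adding $(L-\sigma)\Delta(y)\le\rho(L-\sigma)\Delta(z)$ replaces $\sigma$ by $L$. Then~\eqref{eq:minor} gives $F_L(y)\le\rho J_\alpha(z)$.

Suppose $z<y$, and take the tier in condition~2). It has $t\ge y>y_0$, and its $\nu$ is the left slope of $L_\alpha$ at $y$. The triple $(t,\nu,\nu_1t+m)$ is underloaded. By Lemma~\ref{lem:under}a), so is $(y,\nu,\nu_1t+m)$. Lemma~\ref{lem:under}b) and~\eqref{eq:minor} again give $F_L(y)\le\rho J_\alpha(z)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textbf{a)} Take $r=\kappa$ and $m\equiv0$, so that~\eqref{eq:tier} is a class toll. At every profile, $\nu_1y\le L\le\kappa\nu_1y$. Every tier with honest flow on Lane~2 has $t\ge y$. Both conditions of Lemma~\ref{lem:verify} follow.

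\textbf{b)} Take $r=\kappa^{1/k}$ and $u_0=0$. Once $u_j$ is defined, write $t_j(u):=t(\nu(u),M(u_j))$. If $j<k-1$, let $u_{j+1}$ be the first ticket $u\ge u_j$ with
\begin{equation}\label{eq:cut}
\nu_1t_j(u)+M(u)\ge r\big(\nu_1t_j(u)+M(u_j)\big).
\end{equation}
If any such ticket exists, there is a first one by right-continuity. Stop if there is none, or if $j=k-1$. Set $m(u):=M(u_j)$ on $[u_j,u_{j+1})$, extending the last interval to $n$. There are at most $n+k-1$ tiers. Also $m\le M$, so $m=0$ on class~1.

We claim that
\begin{equation}\label{eq:inv}
M(u_j)\ge(r^j-1)\,\nu_1t_j(u)\qquad\text{for all }u\ge u_j .
\end{equation}
This is clear for $j=0$. Given the claim for $j$, inequality~\eqref{eq:cut} yields $M(u_{j+1})\ge(r^{j+1}-1)\nu_1t_j(u_{j+1})$. Since $t_{j+1}(u)\le t_j(u_{j+1})$ for $u\ge u_{j+1}$, the claim follows by induction.

Now let $\alpha\in\A_1$ be active. Each of the two tiers in Lemma~\ref{lem:verify} contains a sequence of tickets with $Y_\alpha(u)\to y$. Along it, $M(u)\to L-\nu_1y$ by~\eqref{eq:M}. Condition~1) thus follows from $m\le M$.

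For condition~2), recall that $y\le t$. Passing to a subsequence, we may assume that the tickets all lie in the $j$th interval. If $j<k-1$, then~\eqref{eq:cut} fails at all of them, so
\[
L\le\nu_1t+\lim M(u)\le r(\nu_1t+m).
\]
If $j=k-1$, then~\eqref{eq:inv} gives $L\le r^k\nu_1t\le r(\nu_1t+m)$.
\end{proof}

\section{Evaluating the Limits of Resilience}\label{sec:lower}

We now show that the constant in Theorem~\ref{thm:upper}a) is exact. The proof finds two profiles that produce the same load but call for different ones.

\begin{theorem}[\textbf{Lower bounds}]\label{thm:lower}
Fix the mobility degrees and $\eta>0$. There is a segment on which
\begin{description}
\item[a)] every class toll has $R(\tau,\A_1)\ge(1+\sqrt\kappa)/2-\eta$, and
\item[b)] every ladder has $R(\tau,[0,1]^n)\ge(1+\sqrt\kappa)/2-\eta$.
\end{description}
There is also a segment on which
\begin{description}
\item[c)] every class toll with an optimal equilibrium at $\alpha=0$ has $R(\tau,\A_1)\ge\kappa-\eta$.
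\end{description}
\end{theorem}

\begin{proof}
Rescale the commuter unit so that $\nu_1=1$ and $\nu_n=\kappa$. Fix $c\in(1,\kappa)$. Set $\delta_1=1-\sqrt\varepsilon$, $\delta_n=\varepsilon^{-2}$, and all other demands to zero. All $o(1)$ terms below refer to $\varepsilon\to0$ and are uniform over tolls. Let
\[
\psi(s):=\begin{cases}s+\varepsilon,&s\ge0,\\ \varepsilon e^{s/\varepsilon},&s<0.\end{cases}
\]
This function is positive, strictly increasing, convex and continuously differentiable, and $\psi(s)\ge s_+$. Write $y=1+\varepsilon s$ and define the delays by
\[
D_2(y):=\psi(s),\qquad D_1(T-y):=\frac cW\,\psi(1-s).
\]
With $L$ commuters on Lane~2, where $y\le L\le\kappa y$, we have
\begin{equation}\label{eq:Jlow}
J=\Big(1-\frac LW\Big)c\,\psi(1-s)+L\,\psi(s).
\end{equation}
Since $W\ge\varepsilon^{-2}$, we have $\Delta(1)>0$ for small $\varepsilon$, so $y_0<1$. Also $L/W=o(1)$ whenever $s$ is bounded above.

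Let $\alpha^\circ=(1,0,\dots,0)$. At this profile $L=\kappa y$. Call a profile $\beta$ \emph{admissible} if $\beta_1=0$ and $H_\beta\ge1+\varepsilon$. The sorted assignments with $s=0$ and $s=1$, respectively, give
\begin{equation}\label{eq:bench}
J^*(\alpha^\circ)\le c+o(1),\qquad J^*(\beta)\le1+o(1)\quad\text{for all admissible }\beta .
\end{equation}

For \textbf{a)} and \textbf{b)}, take $c=\sqrt\kappa$ and consider an equilibrium at $\alpha^\circ$, with load $y=1+\varepsilon s$. If $s<-\kappa$, then $J\ge(1-o(1))c(1+\kappa)$. If $s>\kappa$, then $J\ge\kappa^2$. In either case the ratio exceeds $\kappa$ for small $\varepsilon$, and we are done. So assume $|s|\le\kappa$, which gives $\delta_1<y<\delta_n$. We claim that $y$ is also the equilibrium load at an admissible profile $\beta$.

For a class toll, take $\beta=0\in\A_1$. Class $n$ uses both lanes at $\alpha^\circ$, so its toll is $\Delta(y)$. At $\beta$, put class~1 on a lane that it weakly prefers at load $y$, and let the indifferent class $n$ supply the rest of the load.

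For a general ladder, let $G$ be the proportion of class~1 tickets with $\tau\ge\Delta(y)$. Take $\beta_1=0$ and choose $\beta_n$ so that
\[
h_n^\beta=\delta_n\,\frac{y-G\delta_1}{y}.
\]
Put those class~1 tickets on Lane~2 and the others on Lane~1. Let each class $n$ ticket choose as it did at $\alpha^\circ$. The load is $G\delta_1+h_n^\beta y/\delta_n=y$, so this is an equilibrium. The profile is admissible for small $\varepsilon$, because $h_n^\beta\ge\varepsilon^{-2}(\sqrt\varepsilon-\kappa\varepsilon)/(1+\kappa\varepsilon)\to\infty$. This proves the claim.

By~\eqref{eq:Jlow} and~\eqref{eq:bench}, the ratios at $\alpha^\circ$ and $\beta$ are at least
\[
(1-s)_++\sqrt\kappa\,s_+-o(1)\qquad\text{and}\qquad \sqrt\kappa\,(1-s)_++s_+-o(1).
\]
Their sum is at least $1+\sqrt\kappa-o(1)$, which proves a) and b).

For \textbf{c)}, choose $c$ so close to $1$ that $\kappa/c>\kappa-\eta$. An optimal equilibrium at $\alpha=0$ has $J\le1+o(1)$. By~\eqref{eq:Jlow}, this forces $s\le2$, and then $c(1-s)_++s_+\le1+o(1)$. As $c>1$, we get $s\to1$. Hence $\delta_1<y<\delta_n$, so class $n$ uses both lanes and its toll is $\Delta(y)$. The load at $\alpha^\circ$ is therefore also $y$. There $J\ge\kappa-o(1)$, while $J^*(\alpha^\circ)\le c+o(1)$.
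\end{proof}

Together, Theorems~\ref{thm:chain}--\ref{thm:lower} give the exact supremum over segments of $\inf_\tau R(\tau,\A)$, for any fixed mobility degrees:
\begin{center}
\begin{tabular}{lcc}
\toprule
&Only class 1 violates&Arbitrary violation\\
\midrule
Class tolls&$(1+\sqrt\kappa)/2$&$(1+\sqrt\kappa)/2$\\
Ladders&$1$&$(1+\sqrt\kappa)/2$\\
\bottomrule
\end{tabular}
\end{center}

\begin{remark}[Load feedback cannot replace dispersion]
The proof of Theorem~\ref{thm:lower} uses only the prices in force at one load. It therefore also applies when prices are arbitrary functions of the load, provided that equilibria exist and the worst one is counted. Against $\A_1$, a fixed ladder thus has a strictly better worst-case ratio than any rule that adjusts class tolls according to the effective lane flows or the lane delays. Under class tolls, the buffering by honest vehicles conceals the violation from these measurements. The argument does not cover rules that count paying vehicles.
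\end{remark}

\section{Conclusions and Future Work}\label{sec:end}

On a two-lane segment with smooth convex delays, the buffer discovered in~\cite{LBH} can be tuned by dispersing prices within classes. Along any nested family of violation profiles, selfish lane choices then reproduce the decisions of an informed operator. With one price per class, or against all profiles, the best guarantee is $(1+\sqrt\kappa)/2$. Several questions remain open.
\begin{itemize}
\item \emph{Milder delays and fewer prices.} The lower bounds use delays that rise sharply near a capacity. We have not determined the exact ratio for BPR functions of a given degree, and we do not claim that Theorem~\ref{thm:upper}b) is tight for $k\ge2$.
\item \emph{Richer behavior and networks.} As in~\cite{LBH}, violation is exogenous, all vehicles value time equally, and there are two lane groups. Our results do not cover violation that responds to the assigned price, or three or more separately priced lanes.
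\end{itemize}

\end{document}
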